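# The size of semidefinite formulations for convex envelopes of quadratic functions over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a nonconvex quadratic function whose Hessian has $p$ positive eigenvalues. Over a polytope with $t$ vertices, the convex envelope of $f$ has a semidefinite formulation obtained by enumerating sets of at most $p+1$ vertices. We prove that this is optimal up to a polynomial: once $p$ and $t/p$ exceed an absolute constant, the worst-case size of a semidefinite formulation is $(t/p)^{\Theta(p)}$. The result holds for every such $f$, even with a single negative eigenvalue, and needs no complexity assumption. We also give bounds for approximate envelopes. Finally, every polytope of large dimension $n$ carries a quadratic function, with at most one negative eigenvalue, whose envelope needs size $2^{\Omega(n)}$.

KEYWORDS: convex envelopes, semidefinite programming, quadratic problems, extended formulations, lower bounds.

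## 1 Introduction

For a continuous function $f$ on a polytope $P$, let $\mathrm{conv}_{f,P}$ denote the pointwise supremum of the affine functions lying below $f$ on $P$. Locatelli [8] studied this convex envelope when the vertices of $P$ are given. He showed that, for bivariate quadratic functions, it is returned by a semidefinite problem of size polynomial in the number $t$ of vertices. He also gave a sufficient condition in higher dimension, in terms of the faces on which $f$ is strictly convex, and asked how far the semidefinite approach extends.

For quadratic functions a formulation always exists, by a face-by-face argument (see Santana and Dey [13]). The remaining issue is its size. Write $p$ and $q$ for the numbers of positive and negative eigenvalues of the Hessian. The closest earlier results are the following.

- *Upper bounds.* Enumerating convex faces gives size about $t^{p+1}$. Subdividing the concave directions, as in Vavasis [15], gives relative error $\varepsilon$ with about $\varepsilon^{-q/2}$ pieces.
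- *Hardness.* Quadratic programming with $q=1$ is $\mathcal{NP}$-hard [11], even over the simplex [16]. Here the dimension grows, and no unconditional bound on formulations follows.
- *Lower bounds for combinatorial polytopes.* Lee, Raghavendra and Steurer [7] proved a semidefinite lower bound $2^{\Omega(m^{2/13})}$ for the cut polytope on $m$ nodes. A recent preprint [10] obtains $2^{\Omega(m)}$ for perfect matchings, which is $2^{\Omega(\sqrt n)}$ in terms of the dimension $n$. For linear formulations, $2^{\Omega(n/\log n)}$ is proved in [4].
- *Counting arguments.* These give 0/1 polytopes with exponential semidefinite complexity [2]. They cannot give the bounds sought here, since our polytopes have only $nt$ parameters.

We show that **every** nonconvex quadratic function has worst-case size $(t/p)^{\Theta(p)}$, provided that $p$ and $t/p$ exceed an absolute constant (Theorem 4.1). The function and the dimension may stay fixed while $t$ grows. Consequently, a class of nonconvex quadratic functions has polynomial-size semidefinite envelopes over all polytopes with known vertex set if and only if $p$ is bounded on the class.

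For a fixed function with $p$ large and $1\le q\le p$, we also determine the size needed for relative error $\varepsilon$. Up to a factor $O(t)$, it is $\min\{t^p,\varepsilon^{-q}\}^{\Theta(1)}$ (Theorem 4.2). Thus the better of the two classical constructions is again optimal up to a polynomial.

As in [7], we turn a small semidefinite factorization into an approximate sum of squares of low degree. Here this is done one variable at a time, by averaging along lines in the plane, which keeps the dimension fixed. We know [10] only through its statement and make no claim about how the proofs compare.

Section 2 recalls the upper bounds and the factorization theorem. Section 3 constructs a matrix with no small factorization. Section 4 finds this matrix inside a convex envelope. Section 5 treats other functions and regions.

## 2 Semidefinite formulations of convex envelopes

A *formulation of size $r$* of a convex set describes it as the projection of a set defined by linear equations and a linear matrix inequality of order $r$. Several matrix inequalities count as the sum of their orders. The *size* of a convex function on $P$ is the least size of a formulation of its epigraph. Put

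$$\mathrm{gap}(f,P)=\max_P\,(f-\mathrm{conv}_{f,P}).$$

An *$\varepsilon$-envelope* is a convex function $\varphi$ on $P$ such that

$$\mathrm{conv}_{f,P}-\varepsilon\,\mathrm{gap}(f,P)\le\varphi\le\mathrm{conv}_{f,P}.$$

For a quadratic function $f:\mathbb R^n\to\mathbb R$, let $S_f(t,\varepsilon)$ be the least $r$ such that $f$ has an $\varepsilon$-envelope of size at most $r$ over every polytope $P\subset\mathbb R^n$ with at most $t$ vertices. We do not require $P$ to be full-dimensional. Put $S_f(t)=S_f(t,0)$. These numbers are unchanged by invertible affine changes of variables and by adding affine functions to $f$.

The next proposition records the two classical constructions.

**Proposition 2.1** *We have $S_f(t)\le 2(p+1)\sum_{i=1}^{p+1}\binom ti$. For $0<\varepsilon\le1$ we also have $S_f(t,\varepsilon)\le C_f\,t\,\varepsilon^{-q/2}$, where $C_f$ depends only on $f$.*

**Proof.** Write $P=V\Delta_t$, where $\Delta_t$ is the unit simplex. Consider polytopes $Q_j\subseteq\Delta_t$ and convex functions $|L_j\lambda|^2+c_j^T\lambda$ on them. The convex hull of their epigraphs, mapped by $V$, is described by

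$$\lambda_j\in\mathrm{cone}(Q_j),\quad \sum_j\mathbf 1^T\lambda_j=1,\quad \begin{pmatrix}(\mathbf 1^T\lambda_j)I&L_j\lambda_j\\(L_j\lambda_j)^T&\tau_j\end{pmatrix}\succeq0,$$

$$v=V\sum_j\lambda_j,\qquad w=\sum_j(\tau_j+c_j^T\lambda_j).$$

For the first bound, take the faces of $\Delta_t$ on which $f(V\lambda)$ is strictly convex, including the vertices. Each has at most $p+1$ vertices and contributes at most $2(p+1)$ to the size. These faces suffice. Indeed, through a relative interior point of any other face there is a line along which the function is concave, and we may pass to its two endpoints in smaller faces.

For the second bound, work in the affine hull of $P$. By John's theorem we may assume that $P$ contains the unit ball and lies in the concentric ball of radius $n$. After a rotation the quadratic part of $f$ is diagonal, with at most $q$ negative terms $-\nu_iv_i^2$. Comparing the origin with the two unit vectors on the $i$-th axis gives $\nu_i\le\mathrm{gap}(f,P)$.

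Subdivide these coordinates with mesh $2\sqrt{\varepsilon/q}$ and replace the negative terms by their secants. If $q=0$, no subdivision is needed. This lowers $f$ by at most $\varepsilon\,\mathrm{gap}(f,P)$ and gives $O_f(\varepsilon^{-q/2})$ convex pieces, each of size $O(t+n)$. □

A *factorization of order $r$* of a nonnegative matrix $m(x,y)$ consists of positive semidefinite matrices $A(x),B(y)$ of order $r$ with $m(x,y)=\operatorname{tr}A(x)B(y)$. The following two facts are standard, see [3, 5] for the first and [2] for the second.

**Lemma 2.1**

*(i) Suppose that a set has a formulation of size $r$. Then the matrix of values $\ell(v)$, where $v$ is in the set and $\ell$ is affine and nonnegative on it, has a factorization of order $r+1$.*

*(ii) Suppose that $m$ has finitely many rows, entries at most $\beta$, and a factorization of order $r$. Then it has one with $\operatorname{tr}A(x)\le r$ and $\operatorname{tr}B(y)\le\beta$.*

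**Proof.** For (i), restrict to the affine hull of the feasible set and remove the common kernel of the feasible matrices. The inequality $L\succeq0$ is then strictly feasible. By duality, $\ell=\operatorname{tr}(LB)+b$ with $B\succeq0$ and $b\ge0$.

For (ii), compress to the span of the ranges of the $A(x)$. Choose a matrix of maximum determinant in their convex hull, and make it the identity by a congruence, transforming the $B(y)$ accordingly. First-order optimality gives $\operatorname{tr}A(x)\le r$. Moreover, $\operatorname{tr}B(y)$ is a convex combination of entries of $m$. □

## 3 A matrix with no small factorization

For $z\in\mathbb R^k$ and $T\subseteq\{1,\dots,k\}$, write $z^T=\prod_{i\in T}z_i$. We use the following theorem of Grigoriev [6] and Schoenebeck [14].

**Theorem 3.1** *There is $\alpha>0$ such that, for all large $k$, there are three-element sets $T_1,\dots,T_k\subseteq\{1,\dots,k\}$, signs $\sigma_1,\dots,\sigma_k$, and a linear functional $\mathcal L$ on the functions on $\{\pm1\}^k$ with these properties:*

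*(i) $\sum_j\sigma_jz^{T_j}\le k/2$ for all $z\in\{\pm1\}^k$;*

*(ii) $\mathcal L(1)=1$, $\mathcal L(\sigma_jz^{T_j})=1$ for all $j$, and $|\mathcal L(z^T)|\le1$ for all $T$;*

*(iii) $\mathcal L(u^2)\ge0$ for every polynomial $u$ of degree at most $\alpha k$.*

This is their bound for random parity equations of large constant density, with unused variables added. Their functional takes the values $0,\pm1$ on monomials, and we extend it by zero in higher degrees.

Choose an absolute constant $M$ so large that, on all of $\mathbb R^k$,

$$\psi_j(z):=\frac34-\sigma_jz^{T_j}+M\sum_{i\in T_j}(z_i^2-1)^2\ \ge\ \frac12-\sigma_j\prod_{i\in T_j}\operatorname{sgn}z_i,$$

where $\operatorname{sgn}0=1$. Only three variables occur here. Near the points of $\{\pm1\}^3$ the inequality holds by continuity, and away from them the quartic term dominates. By Theorem 3.1, the polynomial $g=\sum_j\psi_j$ satisfies

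$$g\ge0\ \text{ on }\mathbb R^k,\qquad \mathcal L(g)=-k/4. \tag{1}$$

Fix an absolute constant $D\ge1$ such that

$$|\psi_j(z')-\psi_j(z)|\le\tfrac1{16}\quad\text{whenever }z\in\{\pm1\}^k,\ \|z'-z\|_\infty\le1/D. \tag{2}$$

For an integer $N\ge D$, let $X$ be the set of the $4N^2$ integer points in $[0,N)\times[0,4N)$, and let $Y=[0,1]\times[N,2N]$. For $\xi\in\mathbb R^2$ and $y=(a,b)\in Y$, put

$$\zeta(\xi,y)=(\xi_2-a\xi_1-b)/D.$$

The matrix we need is

$$m(x,y)=g\big(\zeta(x_1,y_1),\dots,\zeta(x_k,y_k)\big),\qquad x\in X^k,\ y\in Y^k. \tag{3}$$

Each of its $k$ summands has absolute value at most $\Lambda=C_2N^4$, for an absolute constant $C_2\ge2$.

Given $y=(a,b)$ and $z\in\{\pm1\}$, choose $\xi_1$ uniformly in $[0,N)$ and round the point $(\xi_1,a\xi_1+b+Dz)$ down in both coordinates. This defines a probability distribution $\pi_{y,z}$ on $X$. On its support,

$$|\zeta(\cdot,y)-z|\le1/D. \tag{4}$$

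Below, $\|\cdot\|$ is the Frobenius norm, $\mathbb E_x$ and $\mathbb E_y$ are uniform averages, and $\omega=N^{1/4}$.

**Lemma 3.1** *There is an absolute constant $C_1$ with the following property. Let $A$ map $X$ to the positive semidefinite matrices of any order $r$, and let $A_z(y)$ be its mean under $\pi_{y,z}$. Then there are positive semidefinite matrices $H(y)$ of order $2r$ such that*

$$A_z(y)=\begin{pmatrix}I\\ z\omega^{-1}I\end{pmatrix}^{T}H(y)\begin{pmatrix}I\\ z\omega^{-1}I\end{pmatrix}\quad(z=\pm1),\qquad \mathbb E_y\|H(y)\|^2\le C_1^2\,\mathbb E_x\|A(x)\|^2.$$

**Proof.** Extend $A$ to $\mathbb R^2$ as a step function, equal to zero outside $[0,N)\times[0,4N)$. With $J=\mathbb E_x\|A(x)\|^2$ we have $\int\|A\|^2=4N^2J$ and

$$A_z(a,b)=\frac1N\int A(\xi_1,a\xi_1+b+Dz)\,d\xi_1.$$

Jensen's inequality and integration in $b$ give

$$\mathbb E_y\|A_z(y)\|^2\le4J. \tag{5}$$

Next we use the usual smoothing estimate for the Radon transform. The Fourier transform of $A_+-A_-$ in the variable $b$ is $2iN^{-1}\sin(2\pi D\theta)\,\widehat A(-a\theta,\theta)$. Extend the integration to all $(a,b)\in\mathbb R^2$, apply Plancherel's theorem, and substitute $\eta=-a\theta$. This gives

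$$\mathbb E_y\|A_+-A_-\|^2\le\frac1{N^3}\iint\frac{4\sin^2(2\pi D\theta)}{|\theta|}\,\|\widehat A(\eta,\theta)\|^2\,d\eta\,d\theta\le\frac{32\pi D}{N}J. \tag{6}$$

Now put

$$U=\tfrac12(A_+^{1/2}+A_-^{1/2}),\qquad W=\tfrac12(A_+^{1/2}-A_-^{1/2}),\qquad H=\begin{pmatrix}U\\ \omega W\end{pmatrix}\begin{pmatrix}U\\ \omega W\end{pmatrix}^{T}.$$

The required identity is $A_z=(U+zW)^2$.

To bound $W$ we follow the argument of Powers and Størmer [12]. Let $v$ be a unit eigenvector of $W$ with eigenvalue $\nu$. Since $U\pm W\succeq0$, we have $v^TUv\ge|\nu|$. Since $A_+-A_-=2(UW+WU)$, it follows that $|v^T(A_+-A_-)v|\ge4\nu^2$. Summing squares over an orthonormal eigenbasis gives $\|W^2\|\le\frac14\|A_+-A_-\|$. Therefore

$$\|H\|=\|U^2+\omega^2W^2\|\le\tfrac12\|A_++A_-\|+\tfrac14\sqrt N\,\|A_+-A_-\|.$$

By (5), (6) and Minkowski's inequality, we may take $C_1=2+\sqrt{2\pi D}$. □

The constant does not depend on $r$, so the lemma can be applied repeatedly.

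**Theorem 3.2** *There are absolute constants $k_0,N_0$ such that the following holds for $k\ge k_0$ and $N\ge N_0$. If*

$$|m'(x,y)-m(x,y)-1|\le2^{-k}\qquad\text{for all }x\in X^k,\ y\in Y^k,$$

*then every factorization of $m'$ has order at least $2N^{\alpha k/8}$.*

**Proof.** Take a factorization of order $r$. By Lemma 2.1(ii) we may assume that $\|A(x)\|\le r$ and $\|B(y)\|\le2k\Lambda$.

Apply Lemma 3.1 to the variable $x_1$, separately for each $(x_2,\dots,x_k)$. Choose $y_1$ so that the mean square norm of the resulting matrices, averaged over $(x_2,\dots,x_k)$, is at most $C_1^2r^2$. Apply the lemma to these new matrices in the variable $x_2$, and continue.

After $k$ steps we have a point $y\in Y^k$ and a matrix $H\succeq0$ with $\|H\|\le C_1^kr$. Its blocks $H_{S,T}$ have order $r$ and are indexed by subsets of $\{1,\dots,k\}$. For every $z\in\{\pm1\}^k$, the mean of $A$ under $\pi_{y_1,z_1}\times\dots\times\pi_{y_k,z_k}$ is

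$$\sum_{S,T}\omega^{-|S|-|T|}z^Sz^TH_{S,T}.$$

Hence the mean of $m'(\cdot,y)$ under the same distribution is

$$\bar m(z)=\sum_{S,T}\omega^{-|S|-|T|}z^Sz^T\,G_{S,T},\qquad G_{S,T}=\operatorname{tr}\big(H_{S,T}B(y)\big).$$

The scalar matrix $G$ is positive semidefinite, and $|G_{S,T}|\le2k\Lambda C_1^kr$. The terms with $|S|,|T|\le\alpha k$ form a sum of squares of polynomials of degree at most $\alpha k$. There are at most $4^k$ other terms. Theorem 3.1 therefore gives

$$\mathcal L(\bar m)\ge-2k\Lambda\,(4C_1)^kN^{-\alpha k/4}\,r. \tag{7}$$

On the other hand, (2) and (4) show that

$$\bar m=g+1+\sum_{j=1}^ke_j+e_0,$$

where $|e_0|\le2^{-k}$, $|e_j|\le1/16$, and $e_j$ depends only on the three variables in $T_j$. The function $1/16-e_j$ is the square of a polynomial of degree at most three, so $\mathcal L(e_j)\le1/16$. Expanding $e_0$ in monomials gives $\mathcal L(e_0)\le1$. By (1), for large $k$,

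$$\mathcal L(\bar m)\le-\frac k4+\frac k{16}+2\le-\frac k8.$$

Together with (7), this yields

$$r\ge\frac{N^{\alpha k/4-4}}{16C_2(4C_1)^k}.$$

The right-hand side is at least $2N^{\alpha k/8}$ when $\alpha k\ge80$, $N^{\alpha/16}\ge4C_1$ and $N\ge32C_2$. □

From now on $k\ge k_0$ and $N\ge N_0$, and we assume $N_0\ge\max\{192,32C_2\}$.

**Corollary 3.1** *Let $f$ be continuous on a polytope $P$, and let $\kappa>0$. Suppose that there are points $v_x\in P$ and affine functions $\ell_y$, for $x\in X^k$ and $y\in Y^k$, such that*

$$f+\ell_y\ge-\kappa/2\ \text{ on }P,\qquad |f(v_x)+\ell_y(v_x)-\kappa\,m(x,y)|\le2^{-k}\kappa. \tag{8}$$

*Then every convex function $\varphi$ with $\mathrm{conv}_{f,P}-\kappa/2\le\varphi\le\mathrm{conv}_{f,P}$ has size at least $N^{\alpha k/8}$.*

**Proof.** The affine function $-\ell_y-\kappa/2$ underestimates $f$. Hence $(w+\ell_y(v)+\kappa)/\kappa$ is nonnegative on the epigraph of $\varphi$. Its values at the points $(v_x,f(v_x))$ form a matrix $m'$ as in Theorem 3.2. Now apply Lemma 2.1(i). □

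The problems in [8] describe the set of affine underestimators instead of the epigraph. The same bound applies to that set, because a formulation of it factors the transpose of $m'$.

## 4 Convex envelopes of quadratic functions over polytopes

The matrix (3) has $(4N^2)^k$ rows. We must produce them from only $O(kN^6)$ vertices, $O(k)$ convex directions and possibly one concave direction. We do this by storing many discrete choices as the digits of one number. That idea underlies the hardness proofs in [9, 11], and the recursion below is a relative of the sawtooth approximation of the square used in [1].

Fix an integer $q'$ with $1\le q'\le k$. Partition $\{1,\dots,k\}$ into $q'$ ordered chains of length at most $h=\lceil k/q'\rceil$. Let $d(j)\in\{1,\dots,h\}$ be the position of $j$ in its chain. Put

$$L=|X|^3=64N^6,\qquad K=3L.$$

For each $j$, number the assignments of points of $X$ to the three indices in $T_j$ by $a=0,\dots,L-1$. Write $x_{j,i}(a)$ for the point assigned to $i\in T_j$.

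Introduce nonnegative variables $\lambda_{j,a,e}$, with $e\in\{0,1\}$. Their number is $t_0=128kN^6$. Define

$$s_j=\frac1K\sum_{a,e}(3a+e)\lambda_{j,a,e},\qquad u_j=\sum_a\lambda_{j,a,1}.$$

Let $\Pi\subset\mathbb R_+^{t_0}$ be the polytope given by the following equations:

- **(E1)** $\sum_{a,e}\lambda_{j,a,e}=1$ for every $j$;
- **(E2)** $u_j=s_{j'}$ if $j'$ follows $j$ in its chain, and $u_j=0$ if $j$ is last;
- **(E3)** for each $i$, the point $\sum_{a,e}\lambda_{j,a,e}\,x_{j,i}(a)$ is the same for all $j$ with $i\in T_j$.

We write them as $R(\lambda)=0$, with $R$ an affine map into $\mathbb R^{8k}$. Let $s(\lambda)\in\mathbb R^{q'}$ list the $s_j$ with $d(j)=1$, and put

$$l_0(\lambda)=\sum_jK^{-2d(j)}\Big(\sum_{a,e}(3a+e)^2\lambda_{j,a,e}-u_j\Big),\qquad \Gamma(\lambda)=l_0(\lambda)-|s(\lambda)|^2.$$

Finally, for $y\in Y^k$, put

$$g_y(\lambda)=\sum_{j,a,e}\lambda_{j,a,e}\,\psi_j\Big(\big(\zeta(x_{j,i}(a),y_i)\big)_{i\in T_j}\Big),\qquad \kappa=\frac{K^{-2h}}{4Nk\Lambda},\qquad l_y=l_0+\kappa g_y.$$

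**Lemma 4.1** *For every $y$ we have $\Gamma+\kappa g_y\ge0$ on $\Pi$. For every $x\in X^k$ there is $\lambda^x\in\Pi$ with $\Gamma(\lambda^x)=0$ and $g_y(\lambda^x)=m(x,y)$ for all $y$.*

**Proof.** Let $\lambda\in\Pi$. By (E1), its $j$-th block is the distribution of a random pair $(a_j,e_j)$. By (E2), the squares telescope along each chain, so that

$$\Gamma(\lambda)=\sum_jK^{-2d(j)}\big(\operatorname{Var}(3a_j+e_j)-\operatorname{Var}(e_j)\big). \tag{9}$$

Given $x$, let $a_j$ be deterministic and equal to the number of the assignment $(x_i)_{i\in T_j}$. Choose the means $u_j$ of the $e_j$ backwards along each chain, according to (E2). This is possible because $(3a_j+u_j)/K\in[0,1]$ whenever $u_j\in[0,1]$. The resulting point $\lambda^x$ has the stated properties.

For general $\lambda\in\Pi$, let $a_j^*$ be a most likely value of $a_j$. Put $\rho_j=\Pr(a_j\ne a_j^*)$ and $\rho=\sum_j\rho_j$. If $(a_j',e_j')$ is an independent copy of $(a_j,e_j)$, the $j$-th difference of variances in (9) is

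$$\tfrac12\,\mathbb E\Big[\big(3(a_j-a_j')+e_j-e_j'\big)^2-(e_j-e_j')^2\Big]\ge\Pr(a_j\ne a_j')\ge\rho_j.$$

Thus $\Gamma(\lambda)\ge K^{-2h}\rho$. It remains to show that $g_y(\lambda)\ge-4Nk\Lambda\rho$.

If $\rho\ge1/(4N)$, this follows from $g_y(\lambda)\ge-k\Lambda$. Otherwise, let $i\in T_j\cap T_{j'}$ with $j\ne j'$. By (E3), the integer points $x_{j,i}(a_j^*)$ and $x_{j',i}(a_{j'}^*)$ differ in each coordinate by at most $4N(\rho_j+\rho_{j'})<1$, so they coincide. The assignments $a_j^*$ therefore come from a single $x\in X^k$, and

$$g_y(\lambda)\ge m(x,y)-2\Lambda\rho\ge-2\Lambda\rho. \qquad □$$

Next we move the equations into the objective. Let $F(\lambda)\in\mathbb R^{210k+1}$ list $l_0(\lambda)$ and, for each $j$, the $\lambda$-weighted sums of the $210$ monomials of degree at most four in the six coordinates of $(x_{j,i}(a))_{i\in T_j}$. Since $\psi_j$ is quartic, every $l_y(\lambda)$ is a linear function of $F(\lambda)$. For $\mu>0$, put

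$$f_\mu(\lambda)=\mu^2|R(\lambda)|^2+\mu^{-2}|F(\lambda)|^2-|s(\lambda)|^2.$$

**Lemma 4.2** *If $\mu$ is large enough, then for all $x$ and $y$*

$$f_\mu+l_y\ge-\kappa/4\ \text{ on }\mathbb R_+^{t_0},\qquad |f_\mu(\lambda^x)+l_y(\lambda^x)-\kappa\,m(x,y)|\le2^{-k-1}\kappa. \tag{10}$$

**Proof.** The second expression equals $\mu^{-2}|F(\lambda^x)|^2$, which tends to zero. For the first inequality, note that

$$f_\mu+l_y\ge\mu^2|R|^2+\Gamma+\kappa g_y.$$

By (E1), $|R(\lambda)|$ is at least a positive multiple of $|\lambda|$ on the orthant outside a fixed ball. The function $\Gamma+\kappa g_y$ grows at most quadratically, uniformly in $y$. So the inequality holds outside this ball for large $\mu$.

Inside the ball, the pairs $(\lambda,y)$ with $\Gamma+\kappa g_y\le-\kappa/4$ form a compact set. By Lemma 4.1, $R$ does not vanish on it, so large $\mu$ suffices there too. □

**Lemma 4.3** *Let $f$ be quadratic with $p\ge219k$ and $q\ge q'$. If $t\ge128kN^6$ and $0\le\varepsilon\le k^{-3}N^{-20h}$, then $S_f(t,\varepsilon)\ge N^{\alpha k/8}$.*

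**Proof.** After a change of variables and the subtraction of an affine function, $f$ equals $|v'|^2-|v''|^2$ on a subspace $\mathbb R^{218k+1}\times\mathbb R^{q'}$. Let $P$ be the image of the simplex $k\Delta_{t_0}$ under the affine map

$$\Phi(\lambda)=\big(\mu R(\lambda),\ \mu^{-1}F(\lambda);\ s(\lambda)\big).$$

Then $P$ has at most $t_0$ vertices, $f\circ\Phi=f_\mu$, and $l_y=\ell_y\circ\Phi$ for a linear function $\ell_y$. The simplex contains $\Pi$. By (10), condition (8) holds with $v_x=\Phi(\lambda^x)$.

On $P$ we have $|v''|\le k$. Thus $|v'|^2-k^2$ is a convex underestimator of $f$, and $\mathrm{gap}(f,P)\le k^2$. Since $K\le N^7$,

$$2k^2/\kappa=8C_2k^3N^5K^{2h}\le k^3N^{20h}.$$

Hence $\varepsilon\,\mathrm{gap}(f,P)\le\kappa/2$, and Corollary 3.1 applies. □

We can now prove the main result.

**Theorem 4.1** *There are absolute constants $c,C>0$ with the following property. Let $f$ be any quadratic function whose Hessian has $p\ge C$ positive eigenvalues and at least one negative eigenvalue. Then, for all $t\ge Cp$,*

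$$(t/p)^{cp}\ \le\ S_f(t)\ \le\ (t/p)^{2p}.$$

**Proof.** Proposition 2.1 gives the upper bound $2(p+1)\big(et/(p+1)\big)^{p+1}$, which is at most $(t/p)^{2p}$ when $C$ is large.

For the lower bound, take

$$q'=1,\qquad k=\lfloor p/219\rfloor,\qquad N=\lfloor(t/p)^{1/6}\rfloor.$$

For large $C$ we have $k\ge\max\{k_0,p/438\}$ and $N\ge\max\{N_0,(t/p)^{1/7}\}$. Moreover, $128kN^6\le t$. Apply Lemma 4.3 with $\varepsilon=0$. □

**Corollary 4.1** *For a class of nonconvex quadratic functions, $S_f(t)$ is bounded by a single polynomial in $t$ and the number of variables if and only if $p$ is bounded on the class.*

**Proof.** Sufficiency is Proposition 2.1. For necessity, suppose that $p$ is unbounded. Choose $f$ in the class with $p\ge C$ and $cp$ larger than the degree of the polynomial, and let $t\to\infty$ in Theorem 4.1. □

The number of negative eigenvalues becomes relevant when an error is allowed.

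**Theorem 4.2** *There are absolute constants $c,C>0$ with the following property. For every quadratic function $f$ with $p\ge C$ and $q\ge1$, there are $c_f,C_f>0$ such that, for all $t\ge1$ and $0<\varepsilon\le1$,*

$$c_f\,\min\{t^p,\ \varepsilon^{-\min(p,q)}\}^{c}\ \le\ S_f(t,\varepsilon)\ \le\ C_f\,t\,\min\{t^p,\ \varepsilon^{-q/2}\}.$$

**Proof.** The upper bound is Proposition 2.1. For the lower bound, take $k=\lfloor p/219\rfloor$ and $q'=\min(q,k)$. Then $h\le2k/q'$ and $q'\ge\min(p,q)/438$. Put

$$N=\Big\lfloor\min\big\{(t/p)^{1/6},\ (k^3\varepsilon)^{-1/(20h)}\big\}\Big\rfloor.$$

If $N\ge N_0$, Lemma 4.3 gives

$$S_f(t,\varepsilon)\ge c_f\min\{t^{\alpha k/48},\ \varepsilon^{-\alpha q'/320}\},$$

which implies the claim. If $N<N_0$, then $\min\{t,1/\varepsilon\}$ is bounded in terms of $f$. The claim then follows from $S_f(t,\varepsilon)\ge1$ after decreasing $c_f$. □

In particular, for no nonconvex quadratic function with $p\ge C$ is $S_f(t,\varepsilon)$ bounded by $t$ times a polynomial in $\log(1/\varepsilon)$, provided that $C$ is chosen larger than $1/c$.

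## 5 Convex envelopes for other functions and regions

The inequalities (10) are stronger than (8) by a factor two. This margin lets us perturb the function or the region. We start with the function, which may in particular be a polynomial of any degree.

**Theorem 5.1** *Let $c,C$ be as in Theorem 4.1. Let $f$ be twice continuously differentiable near a point $v_0$ at which its Hessian has $p\ge C$ positive eigenvalues and a negative one. For every $t\ge Cp$, every neighbourhood of $v_0$ contains a polytope with at most $t$ vertices over which the convex envelope of $f$ has no formulation of size less than $(t/p)^{cp}$.*

**Proof.** Let $P$ be the polytope constructed for the quadratic Taylor term of $f$ at $v_0$. As $\nu\downarrow0$, the function

$$\nu^{-2}\big(f(v_0+\nu v)-f(v_0)-\nu\nabla f(v_0)^Tv\big)$$

converges to that term uniformly on $P$. By (10), it satisfies (8) for small $\nu$. The required polytope is $v_0+\nu P$. □

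Next we prescribe the region, which may for instance be a box or a simplex.

**Theorem 5.2** *There is $c'>0$ such that every polytope $P$ of sufficiently large dimension $n$ carries a quadratic function, with at most one negative eigenvalue, whose convex envelope has size at least $2^{c'n}$.*

**Proof.** Take $q'=1$, $N=N_0$ and $k=\lfloor n/(128N_0^6)\rfloor$, so that $t_0\le n$. Choose a strictly increasing chain of faces $\{v_0\}=P_0\subset P_1\subset\dots\subset P_{t_0}$. For $i\ge1$, let $b_i$ be an affine function that is nonnegative on $P$ and vanishes there exactly on $P_{i-1}$. Choose $v_i\in P_i\setminus P_{i-1}$ and scale so that $b_i(v_i)=1$.

The affine map $\Psi_\nu(v)=(\nu^{-i}b_i(v))_{i=1}^{t_0}$ sends $P$ into $\mathbb R_+^{t_0}$. For fixed $\lambda\ge0$, the point

$$v_0+\sum_i\nu^i\lambda_i(v_i-v_0)$$

lies in $P$ when $\nu>0$ is small. Its image under $\Psi_\nu$ tends to $\lambda$, because $b_i(v_j)=0$ for $j<i$.

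Apply this to the finitely many points $\lambda^x$. By (10), the functions $f_\mu\circ\Psi_\nu$ and $l_y\circ\Psi_\nu$ satisfy (8) for small $\nu$. The first is a convex quadratic function minus one square. Corollary 3.1 gives the bound $N_0^{\alpha k/8}$. □

For the $n$-dimensional simplex, Proposition 2.1 shows that the worst-case size is therefore $2^{\Theta(n)}$.

Finally, it matters that the input is measured by vertices. By Proposition 2.1, a concave quadratic function has an envelope of size $O(t)$ over any polytope with $t$ vertices. For facets the situation is different.

**Corollary 5.1** *For every large $t$ there is a polytope with at most $t$ facets, and a linear function $s$, such that the convex envelope of $-s^2$ over it has size $2^{\Omega(t)}$.*

**Proof.** Take $\Pi$ with $q'=1$, $N=N_0$ and $k=\lfloor t/(128N_0^6)\rfloor$. By Lemma 4.1, condition (8) holds for $f=-s^2$, $\ell_y=l_y$ and $v_x=\lambda^x$. □

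## 6 Conclusions and future research

For nonconvex quadratic functions over polytopes with known vertex set, the number of positive eigenvalues decides whether exact semidefinite envelopes of polynomial size always exist. When $p$ and $t/p$ are large, enumerating convex faces is optimal in the worst case up to a constant factor in the exponent. The lower bound carries over to smooth functions near a point where the Hessian has the same inertia.

We have not tried to optimize the constants, and the results say nothing about small values of $p$. It would be useful to know the true constant in the exponent, and in particular whether large semidefinite blocks can improve on $t^{p+1}$ by a power. Theorem 4.2 also leaves a gap when $q$ is much larger than $p$.
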